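\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\JSA}{\textup{\texttt{JSA}}}
\newcommand{\MR}{\textup{\texttt{MR}}}
\newcommand{\BASE}{\textup{\texttt{BASE}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\Big\langle #1\Big\rangle}

\title{Reserved Seats without High Competitiveness:\\ Ex-Ante Dominance of Joint Seat Allocation in Logit Markets with a Common Priority and Equal Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reserving school seats for disadvantaged students can hurt some of these students, and so can moving from minority reserve (\MR) to the seemingly more generous joint seat allocation (\JSA). Faenza, Gupta and Zhang showed that \JSA\ dominates \MR\ for disadvantaged students in highly competitive markets, where no disadvantaged student wins a general seat under \MR. They also showed that the two mechanisms are incomparable in general.

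We prove that the mechanisms can be ranked ex ante without any competitiveness assumption. Suppose that schools share a priority order, a quota and a number of reserved seats. Suppose also that all students draw their preferences independently from one logit model, in which schools may differ arbitrarily in popularity. Then, for every market size and every ranking of the students, each disadvantaged student is better off under \JSA\ than under \MR, and under \MR\ than without reserves, in the sense of (weak) first-order stochastic dominance of rank and of utility. Moreover, \JSA\ is optimal for all disadvantaged students at once among all sequential rules that treat schools symmetrically and allocate the general seats by merit. These statements concern hard reserves. When unused reserved seats are released, the two comparisons with no reserves still hold, and \JSA\ dominates \MR\ if lists are complete and enough disadvantaged students apply. For hard reserves and complete logit lists, we also show that \JSA\ maximizes each disadvantaged student's probability of admission among sequential rules, for arbitrary quotas and reserves.
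\end{abstract}

\section{Introduction}

Many selective schools admit students by a single exam and set aside some seats for applicants from disadvantaged backgrounds. A district that adopts such a policy must choose how many seats to reserve. It must also choose whether a high-scoring disadvantaged student uses up a reserved seat or a general one. The first option is \emph{minority reserve} (\MR) \cite{HYY}. The second is \emph{joint seat allocation} (\JSA), also called vertical or over-and-above reservation \cite{FGZ,SY}.

With one school, these choices are easy to compare: for disadvantaged students, \JSA\ is at least as good as \MR, which is at least as good as the baseline without reserves (\BASE). With several schools, both comparisons fail. An advantaged student who is turned away from one school takes a seat at another, and the resulting chain of rejections can end with a disadvantaged student.

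Faenza, Gupta and Zhang \cite{FGZ} met this obstacle when they looked for a replacement for New York City's Discovery program. They asked whether some mechanism is best for all disadvantaged students, and found that none of the candidates dominates another, even under a common priority order. They then proved that \JSA\ dominates \MR\ in \emph{highly competitive} markets, where \MR\ gives no general seat to a disadvantaged student. They derived this condition from primitives for asymptotically large markets with equal quotas, uniformly random preferences, more than $n\log n$ reserved seats at each of the $n$ schools, and a wide performance gap between the groups.

Thus the known argument for \JSA\ requires that disadvantaged students outside the reserves be unable to compete. It gives no guidance when reserves are small or when the gap narrows. We show that \JSA\ keeps its advantage for each disadvantaged student in these cases too, provided that outcomes are compared as distributions.

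\subsection{Main results}

We study finite markets with a common priority order, in which the two groups may be interleaved in any way. Preferences are independent draws from a logit model shared by both groups. Uniformly random preferences are the case of equally popular schools. A mechanism \emph{dominates} another \emph{ex ante} for a student if it gives her a stochastically better rank and a stochastically higher utility. Table~\ref{tab} summarizes the results.

\paragraph{Question 1.} \emph{Can the mechanisms be ranked for each disadvantaged student when the market is not highly competitive?}

They can, if all schools have the same quota and the same number of reserved seats. For every disadvantaged student, \JSA\ dominates \MR\ and \MR\ dominates \BASE\ ex ante (Theorems~\ref{thm:main} and~\ref{thm:mr}). The inequalities are exact and hold for all numbers of schools, seats and students, all popularities, and all rankings. We prove them for hard reserves. They carry over to the soft reserves of \cite{FGZ} when lists are complete and, for instance, disadvantaged applicants outnumber the seats. The comparisons with \BASE\ carry over without these two conditions (Corollary~\ref{cor:soft}).

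\paragraph{Question 2.} \emph{Could some other way of running the reserves do better than \JSA?}

We consider all rules that place students in priority order, never deny a free seat to a disadvantaged student, and deny a school to an advantaged student only if higher-ranked students could already fill its general seats. We call these rules \emph{admissible}. They include every order of processing the seats, every smaller reserve, and rules that release reserved seats adaptively across schools. In the markets of Question~1, \JSA\ dominates every admissible rule that treats schools symmetrically, for all disadvantaged students simultaneously (Theorem~\ref{thm:main}). Within this class, there is therefore no ex-ante conflict between high-scoring and low-scoring disadvantaged students. In particular, enlarging the common reserve under \JSA\ hurts none of them ex ante.

\paragraph{Question 3.} \emph{What remains true for arbitrary quotas and reserves?}

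Dominance can then fail (Example~\ref{ex:quota}). Still, with complete lists, \JSA\ maximizes each disadvantaged student's probability of admission among all admissible rules. It is also the worst admissible rule for each advantaged student (Theorem~\ref{thm:general}). The latter is an ex-ante counterpart of a pattern that \cite{FGZ} observed in the New York data.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Conclusion for each disadvantaged student & Popularity & Quotas & Reserves & Theorem\\
\midrule
\JSA\ dominates all symmetric admissible rules & any & equal & equal & \ref{thm:main}(a)\\
\JSA\ dominates all admissible rules & equal & any & equal & \ref{thm:main}(c)\\
\MR\ dominates \BASE & any & equal & equal & \ref{thm:mr}\\
\JSA\ maximizes admission probability$^*$ & any & any & any & \ref{thm:general}(a)\\
\bottomrule
\end{tabular}
\caption{Ex-ante results for hard reserves, a common priority order and logit preferences. $^*$Among admissible rules, with complete lists.}\label{tab}
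\end{table}

\subsection{Related literature}

Kojima \cite{Koj} showed that affirmative action under deferred acceptance \cite{GS} can hurt its intended beneficiaries. Hafalir, Yenmez and Yildirim \cite{HYY} introduced \MR\ in response. They proved that no disadvantaged student loses when each reserve is at least the number of disadvantaged students whom \BASE\ assigns to that school. Their simulations indicate that disadvantaged students gain on average more generally. Theorem~\ref{thm:mr} proves a student-by-student form of this observation in our model. Do\u{g}an \cite{Dog} studies mechanisms under which stronger affirmative action is never Pareto worse for the disadvantaged group. Escobar and Huerta \cite{EH} analyze the effect of reserves on segregation and efficiency in a large market.

The role of the processing order was identified by Kominers and S\"onmez \cite{KS} and developed by Dur, Kominers, Pathak and S\"onmez \cite{DKPS} and by Dur, Pathak and S\"onmez \cite{DPS}. The comparisons in the last two papers concern the number of targeted students admitted. Noda and Yago \cite{NY} recently compared the classes that one college admits under different orders. They recover the single-college comparison under deferred acceptance in large markets, where rejection chains rarely return. The closest work to ours is \cite{FGZ}, which compares the assignments of individual students. Its conclusion holds profile by profile and is in that respect stronger than ours. Example~\ref{ex:logit} shows that such a conclusion is false in the generality considered here.

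The logit model is due to Luce \cite{Luce} and McFadden \cite{McF} and is a standard source of random preferences in matching \cite{KP}. Without reserves, our process is a process of balls and bins with capacities. Zhou, Wang and Zhang \cite{ZWZ} and Correa et al.\ \cite{CKLSS} recently proved that, under uniform choice, balanced capacities minimize the expected capacity left in the last open bin. Their problem has one class of arrivals and no admission control. Our proofs borrow three classical devices: the one-step comparison of policies from dynamic programming \cite{How}, the commutation of particle additions as in Diaconis and Fulton \cite{DF}, and rearrangement inequalities for sums over permutations as in \cite{HPS}. The new ingredients are an identity that accounts for the failure of commutation between the two groups (Lemma~\ref{lem:identity}) and an inequality for three schools (Lemma~\ref{lem:three}).

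\subsection{Outline}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:mech} defines the mechanisms. Section~\ref{sec:compare} states the results and gives examples that show their limits. Section~\ref{sec:end} concludes. Complete proofs are in the appendix.

\section{Model and Notation}\label{sec:model}

\subsection{Markets}

The schools are $C=\{1,\dots,n\}$, and $0$ denotes the option of remaining unassigned. School $c$ has $q_c\ge1$ seats, of which $r_c$ are reserved and $g_c=q_c-r_c$ are general. The students are $1,\dots,N$, in the priority order common to all schools. Each student is either \emph{advantaged} or \emph{disadvantaged}. These labels are fixed and arbitrary.

Each school has a \emph{weight} $w_c>0$ that measures its popularity, and option $0$ has weight $w_0\ge0$. We write $w(M)=\sum_{c\in M}w_c$ and normalize $w(C\cup\{0\})=1$. Student $s$ has utility
\[
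u_{sc}=\log w_c-\log\varepsilon_{sc}\qquad(c\in C\cup\{0\}),
\]
where the $\varepsilon_{sc}$ are independent standard exponential variables. Her favorite option in a set $M\ni0$ is then $c$ with probability $w_c/w(M)$. Schools that she ranks below $0$ are unacceptable. If $w_0=0$, all schools are acceptable and we say that \emph{lists are complete}. In that case we read $w_0/w(\{0\})$ as $1$.

\subsection{Ex-ante dominance}

The \emph{rank} of a student's assignment is its position in her order on $C\cup\{0\}$.

\begin{definition}
A mechanism $\pi$ \emph{dominates} $\pi'$ \emph{ex ante} for student $s$, written $\pi\succeq_s\pi'$, if for all $k$ and $\upsilon$ the events ``$s$ obtains rank at most $k$'' and ``$s$ obtains utility greater than $\upsilon$'' are each at least as likely under $\pi$ as under $\pi'$.
\end{definition}

Probabilities are taken over the preferences of all students, including $s$. Her place in the priority order is fixed.

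\section{Mechanisms}\label{sec:mech}

\subsection{Baseline, minority reserve and joint seat allocation}

A \emph{precedence order} is an ordering of the seats of a school. Given one for each school, form a one-to-one market between students and seats. Each student ranks the seats of a school consecutively, in its precedence order. General seats rank students by priority. Reserved seats rank the disadvantaged students first, by priority. Under \emph{hard} reserves they accept nobody else, and under \emph{soft} reserves they rank the advantaged students next, by priority. The mechanism returns the student-optimal stable matching.

Putting general seats first gives \JSA, putting reserved seats first gives \MR, and reserving no seat gives \BASE. The soft versions are the mechanisms of \cite[Appendix~C]{FGZ}. We mark them with the subscript ``soft''. Unmarked names refer to hard reserves.

\subsection{Admissible rules}

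A \emph{state} $x$ lists the number $x_c\in\{0,\dots,q_c\}$ of students placed so far at each school, called its \emph{load}. A school is \emph{open} if $x_c<q_c$ and \emph{full} otherwise. Let
\[
O(x)=\{0\}\cup\{c:x_c<q_c\},\qquad G(x)=\{0\}\cup\{c:x_c<g_c\}.
\]

\begin{definition}
An \emph{admissible rule} processes students in priority order and gives each her favorite option in a menu. In state $x$, the menu of a disadvantaged student is $O(x)$. The menu of an advantaged student is a set $M$ with $G(x)\subseteq M\subseteq O(x)$, which may depend in any way on the assignments of the earlier students. The rule is \emph{symmetric} if it commutes with every relabeling of the schools.
\end{definition}

Admissible rules are strategy-proof, since no student affects her own menu. To relate them to soft reserves, we use the following condition:
\begin{equation}\label{eq:F}
\text{more than $\textstyle\sum_c r_c$ disadvantaged students are ranked below position $\textstyle\sum_c g_c$.}\tag{F}
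\end{equation}
It holds for every ranking as soon as disadvantaged applicants outnumber the seats. For comparison, \cite{FGZ} report about $8{,}000$ disadvantaged applicants and $5{,}100$ offers per year in New York.

\begin{proposition}\label{prop:seq}
Let each school $c$ use any precedence order with at most $r_c$ reserved seats.
\begin{enumerate}
\item[(i)] With hard reserves, the mechanism is an admissible rule. The menu of an advantaged student is $G(x)$ under \JSA\ and $O(x)$ under \BASE. Under \MR\ it consists of $0$ and the open schools $c$ that hold fewer than $g_c$ advantaged students.
\item[(ii)] Every student weakly prefers her assignment under soft reserves to that under hard reserves.
\item[(iii)] If lists are complete and \eqref{eq:F} holds, the two assignments coincide.
\end{enumerate}
\end{proposition}

\section{Comparison of Mechanisms}\label{sec:compare}

\subsection{Which rule is best for disadvantaged students?}

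\begin{theorem}\label{thm:main}
Let every school reserve the same number $r$ of seats, and let $\pi$ be an admissible rule. Then $\JSA\succeq_s\pi$ for every disadvantaged student $s$ in each of the following cases.
\begin{enumerate}
\item[(a)] All quotas are equal, the weights are arbitrary, and $\pi$ is symmetric.
\item[(b)] All quotas are equal, and $n$ arbitrary weights are assigned to the schools by a uniformly random permutation that $\pi$ does not observe.
\item[(c)] All schools have the same weight, and the quotas are arbitrary.
\end{enumerate}
\end{theorem}

In case (b), the rule may learn which schools are popular from earlier assignments. The theorem says that such learning cannot help any disadvantaged student.

\begin{theorem}\label{thm:mr}
Let all schools have the same quota and the same number of reserved seats. For all weights, $\MR\succeq_s\BASE$ for every disadvantaged student $s$.
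\end{theorem}

\begin{corollary}\label{cor:soft}
Let all schools have the same quota and $r$ reserved seats, and let $s$ be a disadvantaged student. For all weights, $\JSA_{\rm soft}\succeq_s\BASE$ and $\MR_{\rm soft}\succeq_s\BASE$. If lists are complete and \eqref{eq:F} holds, then
\[
\JSA_{\rm soft}\succeq_s\MR_{\rm soft}\succeq_s\BASE ,
\]
and $\JSA_{\rm soft}$ dominates, for $s$, every soft-reserve mechanism in which all schools use one precedence order with at most $r$ reserved seats.
\end{corollary}

The idea behind Theorem~\ref{thm:main} is as follows. A rule departs from \JSA\ only by seating an advantaged student at a school $h$ whose load has reached its number of general seats. This brings $h$ closer to being full, but it spares a seat elsewhere. If $h$ is unpopular, the departure can help later disadvantaged students. However, the high load of $h$ is evidence that $h$ is popular. We write the cost of a departure as a terminal term plus a nonnegative combination of costs of later departures. After averaging over the assignments of weights to schools, the terminal term splits into sums that involve only two or three schools. We evaluate these sums by counting.

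\subsection{Arbitrary quotas and reserves}

\begin{theorem}\label{thm:general}
Let the quotas, reserves and weights be arbitrary, and let $\pi$ be an admissible rule.
\begin{enumerate}
\item[(a)] If lists are complete, each disadvantaged student is at least as likely to be admitted to some school under \JSA\ as under $\pi$.
\item[(b)] For each advantaged student $s$ we have $\pi\succeq_s\JSA$, even conditionally on her own utilities.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:seq}, both parts also apply to soft-reserve precedence orders when lists are complete and \eqref{eq:F} holds.

\subsection{Limits of the comparison}

The first example shows that Theorem~\ref{thm:main} fails profile by profile, and that it fails if logit preferences are replaced by arbitrary i.i.d.\ preferences. Both examples have complete lists and satisfy \eqref{eq:F}.

\begin{example}\label{ex:logit}
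There are three schools with two seats each, one of them reserved. Among seven students, only student $2$ is advantaged, so \MR\ coincides with \BASE. Consider the lists
\[
\alpha:1>2>3,\qquad\beta:2>3>1,\qquad\gamma:3>2>1.
\]
At the profile $(\alpha,\alpha,\beta,\beta,\beta,\gamma,\gamma)$, the assignments are $(1,1,2,2,3,3,0)$ under \MR\ and $(1,2,2,3,3,1,0)$ under \JSA. Students $4$ and $6$ strictly prefer \MR.

Now let the students draw $\alpha,\beta,\gamma$ independently with probabilities $\frac15,\frac25,\frac25$. Student $6$ finds one free seat. It is her first choice with probability $\frac15$ if it is at school $1$, and $\frac25$ otherwise. Under \MR, it is at school $1$ exactly when at most one of the first five students draws $\alpha$. Under \JSA, it is at school $1$ in those cases and also when, among the first five, exactly students $1$ and $2$ draw $\alpha$. So \JSA\ strictly lowers her probability of a first choice. \hfill$\triangle$
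\end{example}

The second example shows that cases (a) and (c) of the theorem cannot be merged.

\begin{example}\label{ex:quota}
Two schools have quotas $(2,1)$, reserves $(1,1)$ and weights $(\frac23,\frac13)$. Student $1$ is advantaged and students $2,3,4$ are disadvantaged. Under \JSA\ and \MR, student $1$ attends school $1$, and student $3$ misses her first choice with probability $\frac49+\frac19=\frac{15}{27}$. Under \BASE\ this probability is $\frac23\cdot\frac59+\frac13\cdot\frac13=\frac{13}{27}$. \hfill$\triangle$
\end{example}

\section{Conclusion and Discussion}\label{sec:end}

In logit markets with a common priority order and equal quotas and reserves, rejection chains can reverse the single-school ranking of reserve policies at particular profiles, but they do not reverse it in distribution for any disadvantaged student. This supports the recommendation of \JSA\ in \cite{FGZ} on grounds that need no performance gap between the groups.

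The model does not describe New York literally. Schools there differ in both size and popularity, and preferences depend on geography. Our examples show that exact dominance can fail once such features are allowed, and it would be useful to bound the loss when reserves are proportional to quotas. Like \cite{FGZ}, we assume that students care about the school and not about the type of seat. We make no claim about the Discovery program itself, which is not an admissible rule. We also leave open whether $\JSA_{\rm soft}$ dominates $\MR_{\rm soft}$ when lists are incomplete or \eqref{eq:F} fails.

\appendix

\section{Proofs from Section~\ref{sec:mech}}

\begin{proof}[Proof of Proposition~\ref{prop:seq}]
(i) Under hard reserves, all seats rank their acceptable students by the common order. By induction along this order, the stable matching is unique, and each student takes the best free seat for which she is eligible, if she finds it acceptable. A disadvantaged student is eligible for every seat. A school with load below $g_c$ has a free general seat. Hence the rule is admissible. Under \JSA, the first $g_c$ students placed at $c$ take its general seats. Under \MR, a school with $a$ advantaged and $d$ disadvantaged students has used $a+\max(d-r_c,0)$ general seats. This is below $g_c$ exactly when $a<g_c$ and $a+d<q_c$.

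(ii) The soft market arises from the hard one by appending students to the ends of the lists of some seats. Such an extension weakly improves every student's assignment in the student-optimal stable matching \cite[Theorem~2.24]{RS}.

(iii) Turning a reserved seat into a general one preserves \eqref{eq:F}, so we may assume that exactly $r_c$ seats are reserved. Consider the soft matching. Each of the top $\sum_cg_c$ students is assigned, since otherwise she would block with a general seat. At most $\sum_cr_c$ seats remain for the others, so some disadvantaged student is unassigned. By stability, all reserved seats are held by disadvantaged students. The matching is therefore stable in the hard market, and it equals the matching in (i).
\end{proof}

\section{Proofs from Section~\ref{sec:compare}}

Throughout, the student of interest is $s=T+1$, and $X_i$ is the state after students $1,\dots,i$ are placed. We write $e_c$ for the unit vector of school $c$, set $e_0=0$, and let $o_c(x)$ be the indicator of $c\in O(x)$.

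We assume $w_0>0$ unless stated otherwise. This loses nothing. As $w_0\to0$ with the ratios of the other weights fixed, the probability of each sequence of assignments under a fixed rule converges to its value for complete lists. So do the rank and utility distributions of a student facing a fixed menu.

\subsection{An identity for joint seat allocation}

In this subsection, quotas and reserves are arbitrary. For a function $V$ on states, define
\begin{gather*}
DV(x)=\sum_{c\in O(x)}\frac{w_c}{w(O(x))}V(x+e_c),\qquad
AV(x)=\sum_{c\in G(x)}\frac{w_c}{w(G(x))}V(x+e_c),\\
F_cV(x)=\begin{cases}V(x+e_c)&\text{if }c\in O(x),\\ DV(x)&\text{otherwise.}\end{cases}
\end{gather*}
These describe the arrival under \JSA\ of a disadvantaged student, an advantaged student, and a disadvantaged student whose first choice is $c$.

Fix a function $f$ on states. Let $V_T=f$, and let $V_{i-1}$ be $AV_i$ or $DV_i$ according to whether student $i$ is advantaged or disadvantaged. Thus $V_i(x)$ is the expectation of $f(X_T)$ when \JSA\ is started from $X_i=x$. For a school $h\notin G(x)$, put
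\[
\Gamma_i(x,h)=F_hV_i(x)-AV_i(x).
\]

\begin{lemma}\label{lem:tele}
For an admissible rule $\pi$ with menus $M_i$,
\[
\E^\pi f(X_T)-\E^{\JSA}f(X_T)=\sum_{\substack{i\le T\\ i\text{ advantaged}}}\E^\pi\sum_{h\in M_i\setminus G(X_{i-1})}\frac{w_h}{w(M_i)}\,\Gamma_i(X_{i-1},h).
\]
\end{lemma}

\begin{proof}
The left side equals $\sum_{i\le T}\E^\pi[V_i(X_i)-V_{i-1}(X_{i-1})]$. Condition on the first $i-1$ assignments and write $x=X_{i-1}$. The $i$-th term is zero if $i$ is disadvantaged. Otherwise it is $\sum_{c\in M_i}w_c\,(V_i(x+e_c)-AV_i(x))/w(M_i)$, and the summands with $c\in G(x)$ add up to zero.
\end{proof}

Let $G_1(x)=\{c\in C:x_c=g_c-1\}$, and write $U_{i,c}=(F_c-D)V_i$.

\begin{lemma}\label{lem:identity}
Let $i\le T$, let $x$ be a state, $K=G(x)$ and $h\in C\setminus K$. Run \JSA\ from $X_i=x$. Then
\begin{equation}\label{eq:id}
\Gamma_i(x,h)=\E\,\Phi(X_T)+\sum_{\substack{i<j\le T\\ j\text{ advantaged}}}\E\left[\left(o_h(X_{j-1})+\frac{w(O(X_{j-1})\setminus K)}{w(K)}\right)\Psi_j(X_{j-1})\right],
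\end{equation}
where
\[
\Phi(y)=U_{T,h}(y)-\sum_{l\in K}\frac{w_l}{w(K)}U_{T,l}(y),\qquad
\Psi_j(y)=\sum_{c\in G_1(y)}\frac{w_c^2\,\Gamma_j(y+e_c,c)}{w(O(y))\,w(G(y))}.
\]
\end{lemma}

\begin{proof}
The definitions give
\begin{equation}\label{eq:super}
DV(y)=\sum_{b\in M}\frac{w_b}{w(M)}F_bV(y)\qquad\text{for every }M\supseteq O(y).
\end{equation}
We first check that
\begin{equation}\label{eq:commute}
F_cD=DF_c.
\end{equation}
If $c\notin O(y)$, both $F_cDV(y)$ and $DF_cV(y)$ equal $D^2V(y)$. If $c\in O(y)$, apply \eqref{eq:super} at $y+e_c$ with $M=O(y)$, and use $F_bV(y+e_c)=F_cV(y+e_b)$ for $b,c\in O(y)$.

Next we compute $\zeta_c(y)=(AF_c-F_cA)V_j(y)$. If $c\in O(y)\setminus G_1(y)$, adding $e_c$ does not change $G(y)$, and an advantaged student cannot fill $c$. Hence $\zeta_c(y)=0$. If $c\in G_1(y)$, put $\eta=w_c/w(G(y))$. Then
\[
AF_cV_j(y)=\eta\,F_cV_j(y+e_c)+(1-\eta)\,AV_j(y+e_c),
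\]
so $\zeta_c(y)=\eta\,\Gamma_j(y+e_c,c)$. Applying \eqref{eq:super} with $M=O(y)$ at $y$ and at each $y+e_l$ with $l\in G(y)$, we get
\[
(AD-DA)V_j(y)=\sum_{c\in O(y)}\frac{w_c}{w(O(y))}\zeta_c(y)=\Psi_j(y).
\]
Finally, if $c\notin O(y)$, then $F_c$ acts as $D$ at $y$ and at all later states, so $\zeta_c(y)=\Psi_j(y)$.

It follows that $U_{j-1,c}=DU_{j,c}$ if $j$ is disadvantaged, and $U_{j-1,c}=AU_{j,c}+o_c\cdot(\Psi_j-\zeta_c)$ if $j$ is advantaged. Now
\[
\Gamma_i(x,h)=U_{i,h}(x)-\sum_{l\in K}\frac{w_l}{w(K)}U_{i,l}(x).
\]
Unroll the recursion from $i$ to $T$ in each term. The terminal values give $\E\,\Phi(X_T)$. At an advantaged step $j$, write $y=X_{j-1}$. Since $G_1(y)\subseteq K$ and $h\notin K$, we have $o_h\zeta_h=0$ and $\sum_{l\in K}w_lo_l\zeta_l=w(O(y))\Psi_j$ at $y$. So this step contributes
\[
\left(o_h(y)-\frac{w(K\cap O(y))}{w(K)}+\frac{w(O(y))}{w(K)}\right)\Psi_j(y),
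\]
as claimed.
\end{proof}

\subsection{Arbitrary quotas and reserves}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that $\Phi(y)\ge0$ for all $x$, $h$ and all states $y\ge x$. Then \eqref{eq:id} gives $\Gamma_i\ge0$ by backward induction on $i$, and Lemma~\ref{lem:tele} gives $\E^\pi f(X_T)\ge\E^{\JSA}f(X_T)$.

(a) Let $f$ indicate that all schools are full, which is the event that $s$ is not admitted. Both lemmas extend to $w_0=0$ by continuity. Indeed, $\Psi_j(y)$ vanishes unless $G(y)$ contains a school, and in that case the denominators in its term stay bounded away from zero. For $w_0=0$, a disadvantaged student takes a seat whenever one is free, and $f$ depends only on the total load. Hence $U_{T,c}=0$ for every school $c$, while $U_{T,0}=f-Df\le0$. So $\Phi\ge0$.

(b) Fix a set $B$ of options, and let $f(y)$ indicate that $G(y)\cap B\neq\emptyset$. For $c\in O(y)$, the difference $f(y+e_c)-f(y)$ is nonpositive, and it is zero unless $c\in G(y)\subseteq K$. Put $\lambda=Df(y)-f(y)\le0$. Then $U_{T,h}(y)=-o_h(y)\lambda$ and $\sum_{l\in K}w_lU_{T,l}(y)=w(O(y)\setminus K)\,\lambda$. So $\Phi(y)\ge0$. The menu of $s$ equals $G(X_T)$ under \JSA\ and contains $G(X_T)$ under $\pi$. It is therefore at least as likely to meet $B$ under $\pi$. Her menu is independent of her utilities, so we may condition on them and take $B$ to be any initial segment of her order.
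\end{proof}

\subsection{Two counting inequalities}

From now on, every school has $q$ seats, of which $r$ are reserved and $g=q-r$ are general. We assume $r\ge1$, since for $r=0$ there is only one admissible rule.

Fix $w_0$ and a list $\omega_1,\dots,\omega_n$ of school weights. An \emph{arrangement} is a bijection $\sigma:C\to\{1,\dots,n\}$. It gives school $c$ the \emph{index} $\sigma(c)$ and the weight $w_c=\omega_{\sigma(c)}$. We write $\langle\cdot\rangle$ for the average over arrangements, and $w^x=\prod_{c\in C}w_c^{x_c}$. Let $Z(x)$ be the set of full schools. A \emph{regular cost} is a function
\[
f(x)=\sum_{J\subseteq\sigma(Z(x))}p(J),
\]
where $p\ge0$ is a fixed function on sets of indices, and $p(J)$ does not decrease when some $j\in J$ is replaced by $j'\notin J$ with $\omega_{j'}\ge\omega_j$.

\begin{lemma}\label{lem:cost}
For a student with menu $O(x)$, the probability of a rank greater than $k$ and the probability of a utility at most $\upsilon$ are regular costs.
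\end{lemma}

\begin{proof}
Her rank exceeds $k$ exactly when her top $k$ options are all full schools. For $|J|=k$, let $p(J)$ be the probability that her top $k$ options are the schools with indices in $J$, and let $p(J)=0$ otherwise. If $j$ is replaced by a heavier $j'$, exchanging their two exponential variables maps the old event into the new one. So $p$ is monotone.

With $t=e^{-\upsilon}$, her utility is at most $\upsilon$ with probability $e^{-t\,w(O(x))}=e^{-t}\prod_{c\in Z(x)}e^{tw_c}$. This is the regular cost with $p(J)=e^{-t}\prod_{j\in J}(e^{t\omega_j}-1)$.
\end{proof}

Fix a regular cost $f$. For $c\in O(y)$ let $\Delta_c(y)=f(y+e_c)-f(y)$, and let $\Delta_c(y)=0$ otherwise. Then $\Delta_c\ge0$, and $\Delta_c(y)=0$ unless $c$ is a school with $y_c=q-1$. Define
\[
R_{cb}=o_c\,o_b\,(\Delta_c-\Delta_b).
\]
Then $R_{cb}=-R_{bc}$ and
\begin{equation}\label{eq:UR}
(F_c-D)f(y)=\frac1{w(O(y))}\sum_{b\in C\cup\{0\}}w_bR_{cb}(y).
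\end{equation}

In the next two lemmas, $\xi$ is a state, the $\kappa_c$ are positive functions, and $\kappa(w)=\prod_{c\in C}\kappa_c(w_c)$. A word whose letters are schools determines $y$ by adding to $\xi$ one student per letter.

\begin{lemma}[two schools]\label{lem:two}
Let $h\ne l$ be schools with $\xi_l\le\xi_h<q$, and let $\kappa_h/\kappa_l$ be nondecreasing. Then
\[
\sum\av{w^y\,\kappa(w)\,R_{hl}(y)}\ge0,
\]
where the sum is over the words of a given length $m$ in $h,l$ that leave both schools open.
\end{lemma}

\begin{proof}
Put $\rho_c=q-1-\xi_c$ and $\delta=\rho_h+\rho_l-m$. We may assume $\delta\ge0$, since otherwise the sum is empty. If one school $v$ ends with load $q-1$, the other school $u$ ends with load $q-1-\delta$. The number of such words is
\[
\frac{m!}{\rho_h!\,\rho_l!}\,\psi(\rho_u),\qquad\text{where }\psi(\rho)=\rho(\rho-1)\cdots(\rho-\delta+1).
\]
The function $\psi$ is nonnegative and nondecreasing on the nonnegative integers, and it equals $1$ if $\delta=0$.

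Fix the arrangement outside $\{h,l\}$, and call the two remaining indices $1,2$, with $\omega_1\ge\omega_2$. Let $a_j=\kappa_h(\omega_j)/\kappa_l(\omega_j)$. Let $\chi_j$ be $\omega_j^\delta$ times the increase in $f$ when the school with index $j$ fills and the other stays open. Then $a_1\ge a_2$ and $\chi_1\ge\chi_2\ge0$. Collect the terms $\Delta_h$ and $\Delta_l$ separately. Up to a positive factor, the two arrangements contribute
\[
\psi(\rho_l)(\chi_1a_1+\chi_2a_2)-\psi(\rho_h)(\chi_1a_2+\chi_2a_1).
\]
This is nonnegative because $\rho_l\ge\rho_h$ and $(\chi_1-\chi_2)(a_1-a_2)\ge0$.
\end{proof}

\begin{lemma}[three schools]\label{lem:three}
Let $h,b,l$ be distinct schools with $\xi_l\le\xi_h<q$ and $\xi_l\le\xi_b<q$. Let $\kappa_h/\kappa_l$ and $\kappa_b/\kappa_l$ be nondecreasing, let $\beta\ge0$, and let $1\le\nu\le m$. Then
\[
\sum\av{w^y\,\kappa(w)\,e^{\beta w_z}\,\big(R_{hb}(y)+R_{bl}(y)\big)}\ge0.
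\]
The sum is over the words of length $m$ in $h,b,l$ in which one school, denoted $z$, reaches load $q$ at position $\nu$ and does not occur later, while the other two stay open.
\end{lemma}

\begin{proof}
\emph{Counting the words.} Put $\rho_c=q-1-\xi_c$ and $\delta=\rho_h+\rho_b+\rho_l+1-m$. Again we may assume $\delta\ge0$, and we define $\psi$ as above. For an ordering $(z,v,u)$ of the three schools, the number of words with final loads $(q,\,q-1,\,q-1-\delta)$ is
\[
\binom{\nu-1}{\rho_z}\frac{(m-1-\rho_z)!}{\rho_v!\,(\rho_u-\delta)!}=\frac{(\nu-1)!}{\rho_h!\,\rho_b!\,\rho_l!}\,\varphi(\rho_z)\,\psi(\rho_u).
\]
Here $\varphi(\rho)=(m-1-\rho)!/(\nu-1-\rho)!$ for $\rho\le\nu-1$ and $\varphi(\rho)=0$ otherwise, and impossible counts are read as zero. The function $\varphi$ is nonincreasing. Write $\varphi_c=\varphi(\rho_c)$ and $\psi_c=\psi(\rho_c)$. Since $\rho_l\ge\rho_h,\rho_b$,
\begin{equation}\label{eq:phipsi}
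\varphi_h\ge\varphi_l,\qquad\psi_l\ge\psi_h,\qquad\psi_l\ge\psi_b.
\end{equation}

\emph{The weights.} Fix the arrangement outside $\{h,b,l\}$, and call the remaining indices $1,2,3$, with $\omega_1\ge\omega_2\ge\omega_3$. Below, $(i,j,k)$ denotes a permutation of $(1,2,3)$, namely the indices of $(z,v,u)$. Let $Y$ be the set of indices of the full schools outside $\{h,b,l\}$. For $I\subseteq\{1,2,3\}$ put $f_I=\sum_{J\subseteq Y\cup I}p(J)$. Define
\[
a_j=\frac{\kappa_h(\omega_j)}{\kappa_l(\omega_j)},\qquad a'_j=\frac{\kappa_b(\omega_j)}{\kappa_l(\omega_j)},\qquad
\chi_{ij}=\omega_i^{1+\delta}e^{\beta\omega_i}\,\omega_j^\delta\,(f_{ij}-f_i).
\]
The sequences $a$ and $a'$ are positive and nonincreasing. The difference $f_{ij}-f_i=\sum_{J\subseteq Y\cup\{i\}}p(J\cup\{j\})$ is nonnegative, and it does not decrease when $i$ or $j$ is replaced by a heavier third index. Hence
\begin{equation}\label{eq:mono}
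\chi_{ij}\ge\chi_{ik}\ \text{ if }j<k,\qquad\chi_{ij}\ge\chi_{kj}\ \text{ if }i<k.
\end{equation}
Also $f_{12}-f_2\ge f_{13}-f_3$ and $f_{23}-f_3\ge f_{23}-f_2$, which gives $\chi_{21}\chi_{32}\ge\chi_{31}\chi_{23}$. Together with $(\chi_{21}-\chi_{31})(\chi_{21}-\chi_{23})\ge0$, this shows that $\chi_{21}(\chi_{21}+\chi_{32}-\chi_{31}-\chi_{23})\ge0$. If $\chi_{21}=0$, then $\chi_{31}=\chi_{23}=0$ by \eqref{eq:mono}. In either case,
\begin{equation}\label{eq:key}
\chi_{21}-\chi_{23}\ \ge\ \chi_{31}-\chi_{32}.
\end{equation}

\emph{The four terms.} The quantity $R_{hb}+R_{bl}$ equals $\Delta_b-\Delta_l$ if $z=h$, equals $\Delta_h-\Delta_b$ if $z=l$, and is zero if $z=b$. Up to a positive factor, the six arrangements therefore contribute
\[
\Sigma=\varphi_h(\psi_lI_1-\psi_bI_2)+\varphi_l(\psi_bI_3-\psi_hI_4),
\]
where, summing over all permutations $(i,j,k)$,
\[
I_1=\sum\chi_{ij}a_ia'_j,\quad I_2=\sum\chi_{ij}a_ia'_k,\quad I_3=\sum\chi_{ij}a_ja'_k,\quad I_4=\sum\chi_{ij}a_ka'_j.
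\]
These correspond to $(z,v,u)=(h,b,l),(h,l,b),(l,h,b),(l,b,h)$, in this order. By \eqref{eq:mono},
\[
I_1-I_2=\sum_{j<k}a_i(\chi_{ij}-\chi_{ik})(a'_j-a'_k)\ge0,\qquad
I_1-I_4=\sum_{i<k}a'_j(\chi_{ij}-\chi_{kj})(a_i-a_k)\ge0.
\]
Using \eqref{eq:phipsi}, we obtain
\[
\Sigma\ge\varphi_l\big[(\psi_l-\psi_b)(I_1-I_4)+\psi_b(I_1-I_2+I_3-I_4)\big].
\]
It remains to bound the last bracket. Pairing $(i,j,k)$ with $(i,k,j)$ gives
\[
I_1-I_2+I_3-I_4=\sum_{j<k}(\chi_{ij}-\chi_{ik})\big[(a_i-a_k)(a'_j-a'_k)+(a_j-a_k)a'_k\big].
\]
Let $\eta=(a_2-a_3)(a'_1-a'_2)\ge0$. The square bracket is at least $0$ for $i=1$, at least $\eta$ for $i=2$, and at least $-\eta$ for $i=3$. So the sum is at least $\eta\,[(\chi_{21}-\chi_{23})-(\chi_{31}-\chi_{32})]$, which is nonnegative by \eqref{eq:key}.
\end{proof}

\subsection{Optimality of joint seat allocation}

For a set of options $K\ni0$, let $\mathcal P(K)$ be the set of power series in the variables $(w_c)_{c\in C\setminus K}$ that have nonnegative coefficients and converge at every arrangement. This set is closed under sums and products, and it grows when $K$ shrinks. Moreover,
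\begin{equation}\label{eq:geom}
\frac1{w(M)}=\sum_{k\ge0}w(C\setminus M)^k\in\mathcal P(K)\qquad\text{whenever }M\supseteq K.
\end{equation}

A \emph{path} is a sequence of assignments that is consistent with the menus. A path from $x$ to $y$ has probability $w_0^{n_0}\,w^{y-x}/\prod_jw(M_j)$, where the $M_j$ are its menus and $n_0$ counts its unassigned students. Since the weights sum to one, any finite family of menus satisfies
\begin{equation}\label{eq:exp}
\prod_j\frac1{w(M_j)}=\int e^{-\sum_jt_j}\prod_{c\in C}e^{\tau_cw_c}\,dt,\qquad\tau_c=\sum_{j:\,c\notin M_j}t_j,
\end{equation}
where each $t_j$ ranges over $[0,\infty)$.

\begin{lemma}\label{lem:terminal}
In the setting of Lemma~\ref{lem:identity}, with a regular cost $f$, we have $\big\langle w^x\,P\,w_h\,\E\,\Phi(X_T)\big\rangle\ge0$ for every $P\in\mathcal P(K)$.
\end{lemma}

\begin{proof}
Insert \eqref{eq:UR} into the definition of $\Phi$. The terms $R_{lb}$ with $l,b\in K$ cancel, and we get
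\[
w_h\,w(O(y))\,\Phi(y)=\Big(1+\frac{w_h}{w(K)}\Big)\sum_{l\in K}w_hw_lR_{hl}(y)+\frac1{w(K)}\sum_{l\in K}\ \sum_{b\notin K\cup\{h\}}w_hw_bw_l\,(R_{hb}+R_{bl})(y).
\]
Both prefactors lie in $\mathcal P(K)$. After expanding into monomials, it suffices to prove
\begin{equation}\label{eq:goal}
\av{w^{x+d}\ \E\,\frac{H(X_T)}{w(O(X_T))}}\ge0
\end{equation}
for every nonnegative integer vector $d$ that vanishes on $K$, where $H$ is either $w_hw_lR_{hl}$ or $w_hw_bw_l(R_{hb}+R_{bl})$. If $l=0$, then $H\ge0$, because $R_{h0}=\Delta_h$ and $R_{hb}+R_{b0}=o_b\Delta_h+(1-o_h)\Delta_b$. So let $l$ be a school.

Write the expectation as a sum over \JSA\ paths. Apply \eqref{eq:exp} to the menus $M_{i+1},\dots,M_T$ and $M_{T+1}=O(X_T)$, treating $T+1$ as a disadvantaged step. Fix $t$. It suffices to show that the sum over paths of
\begin{equation}\label{eq:summand}
w_0^{n_0}\av{w^{y+d}\prod_{c\in C}e^{\tau_cw_c}\,H(y)},\qquad y=X_T,
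\end{equation}
is nonnegative. We do so by grouping the paths into blocks.

Let $\theta$ be the step at which the load of $l$ reaches $g$, and let $\theta=T$ if it never does. Let $B$ be a set consisting of $l$ and one or two schools outside $K$. Call a step \emph{free} if it comes after $\theta$ and assigns its student to a school in $B$. After step $\theta$, no school of $B$ is offered to advantaged students. So all free steps belong to disadvantaged students.

Reassign the free steps within $B$ in any way that respects the quotas. This changes no set $G(X_j)$ and no load outside $B$. It therefore yields another \JSA\ path, with the same $\theta$, the same free steps, the same $n_0$, and the same $\tau_c$ for $c\notin B$. For $c\in B$, let $\alpha_c$ be the part of $\tau_c$ that comes from advantaged steps. It is unchanged as well, and $\tau_c=\alpha_c$ if $c$ is open at the end. A school outside $K$ is missing from every advantaged menu, so $\alpha_c\ge\alpha_l$ for $c\in B$.

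Let $\xi$ agree with $X_\theta$ on $B$ and with $X_T$ elsewhere. Then $\xi_l\le g\le\xi_c$ for $c\in B\setminus\{l\}$. For $c\in B$, put
\[
\kappa_c(\omega)=\omega^{d_c+1}e^{\alpha_c\omega}.
\]
The extra power of $\omega$ is the factor $w_c$ in $H$. For $c\notin B$, let $\kappa_c$ collect $w_c^{d_c}e^{\tau_cw_c}$ and the factor $w_c$ in $H$, if there is one. Since $d_l=0$, each ratio $\kappa_c/\kappa_l$ with $c\in B$ is nondecreasing.

Suppose $H=w_hw_lR_{hl}$. Only paths that leave $h$ and $l$ open contribute. Take $B=\{h,l\}$, and put two such paths in the same block if one is a reassignment of the other. The sum of \eqref{eq:summand} over each block is nonnegative by Lemma~\ref{lem:two}.

Suppose $H=w_hw_bw_l(R_{hb}+R_{bl})$. Only paths that leave $b$ and at least one of $h,l$ open contribute. Since $r\ge1$, school $l$ is open in $X_\theta$. So the following three disjoint families contain all contributing paths.
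\begin{enumerate}
\item All three schools are open at the end. Then $R_{hb}+R_{bl}=R_{hl}$. Form blocks with $B=\{h,l\}$ as above and apply Lemma~\ref{lem:two}.
\item School $h$ is full in $X_\theta$, and $b,l$ are open at the end. Then $R_{hb}+R_{bl}=R_{bl}$. Form blocks with $B=\{b,l\}$ and apply Lemma~\ref{lem:two}.
\item All three schools are open in $X_\theta$, and exactly one of them, $z$, is full at the end. Take $B=\{h,b,l\}$. Put two such paths in the same block if one is a reassignment of the other and the filling occurs at the same step. The school $z$ may vary within a block. We have $\tau_z=\alpha_z+\beta$, where $\beta$ is the sum of $t_j$ over the disadvantaged steps after the filling step. Since $\beta$ is constant on the block, Lemma~\ref{lem:three} applies.
\end{enumerate}
Every block has a nonnegative sum, which proves \eqref{eq:goal}.
\end{proof}

\begin{proposition}\label{prop:key}
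Let $f$ be a regular cost. For every $i\le T$, every state $x$, every school $h\notin G(x)$ and every $P\in\mathcal P(G(x))$,
\[
\big\langle w^x\,P\,w_h\,\Gamma_i(x,h)\big\rangle\ge0.
\]
\end{proposition}

\begin{proof}
We use backward induction on $i$. Multiply \eqref{eq:id} by $w^xPw_h$ and average over arrangements. The first term is nonnegative by Lemma~\ref{lem:terminal}, and for $i=T$ it is the only term.

Expand the other terms over the step $j>i$, the path from $x$ to $y=X_{j-1}$, and the school $c\in G_1(y)$. Let $K'=G(y+e_c)$. The sets $K$, $O(y)$, $G(y)$ and all menus of the path contain $K'$. The school $h$ and the schools in $O(y)\setminus K$ lie outside $K'$. The path supplies the factor $w^{y-x}$, and $\Psi_j$ supplies $w_c^2$. By \eqref{eq:geom}, each resulting term has the form
\[
\big\langle w^{y+e_c}\,P'\,w_c\,\Gamma_j(y+e_c,c)\big\rangle\qquad\text{with }P'\in\mathcal P(K').
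\]
It is nonnegative by the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cost}, it suffices to show that \JSA\ minimizes the expectation of every regular cost.

(b) Expand the right side of Lemma~\ref{lem:tele} over the paths of $\pi$ from the empty state to $x=X_{i-1}$. These paths and their menus do not depend on the arrangement. Their menus, and $M_i$, contain $G(x)$. By \eqref{eq:geom}, the probability of such a path divided by $w(M_i)$ equals $w^xP$ for some $P\in\mathcal P(G(x))$. Proposition~\ref{prop:key} now gives $\langle\E^\pi f(X_T)\rangle\ge\langle\E^{\JSA}f(X_T)\rangle$.

(a) Under a symmetric rule, the expected cost is the same for all arrangements. Since \JSA\ is symmetric, the claim follows from (b).

(c) Let $q=\max_cq_c$. The market is equivalent to one with all quotas equal to $q$ that starts in the state $(q-q_c)_{c\in C}$. With equal weights, nothing depends on the arrangement, so Proposition~\ref{prop:key} says that $\Gamma_i(x,h)\ge0$ in every state. Lemma~\ref{lem:tele}, whose proof works from any initial state, completes the argument.
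\end{proof}

\subsection{Minority reserve and soft reserves}

\begin{proof}[Proof of Theorem~\ref{thm:mr}]
Let $f$ be a regular cost, and let $W_i=D^{T-i}f$ be its continuation value under \BASE. Telescoping gives
\[
\E^{\BASE}f(X_T)-\E^{\MR}f(X_T)=\sum_{i\le T}\E^{\MR}\big[DW_i(X_{i-1})-W_i(X_i)\big].
\]
Only advantaged students $i$ contribute. Condition on the history, with state $x$ and menu $M_i$. By \eqref{eq:commute}, $(F_l-D)W_i=D^{T-i}(F_l-D)f$. Using \eqref{eq:UR} and the antisymmetry of $R$, the $i$-th term becomes
\[
-\sum_{l\in M_i}\frac{w_l}{w(M_i)}(F_l-D)W_i(x)=\sum_{l\in M_i}\sum_{b\notin M_i}\frac{w_bw_l}{w(M_i)}\ \E\,\frac{R_{bl}(X')}{w(O(X'))},
\]
where $X'$ is obtained from $x$ by placing $T-i$ further students with menus $O(\cdot)$. The terms with $l=0$ are nonnegative.

Fix $i$ and two schools $b,l$, and average over arrangements. We must sum over paths that consist of $i-1$ steps of \MR\ followed by the $T-i$ further steps, for which $l\in M_i$, $b\notin M_i$, and both schools are open at the end. By Proposition~\ref{prop:seq}(i), the \MR\ steps of such a path place exactly $g$ advantaged students at $b$ and fewer than $g$ at $l$. Call all other steps that choose $b$ or $l$ free.

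Reassigning the free steps between $b$ and $l$, so that both stay open, changes no menu and yields another path of this kind. Apply \eqref{eq:exp} to all menus of the path together with $M_i$ and $O(X')$, and fix $t$. School $l$ belongs to all these sets, so $\tau_l=0\le\tau_b$. Each block of reassignments thus satisfies Lemma~\ref{lem:two}, with $b$ in the role of $h$, with $\xi_l<\xi_b=g$, and with $\kappa_b(\omega)/\kappa_l(\omega)=e^{\tau_b\omega}$. Hence $\langle\E^{\BASE}f(X_T)\rangle\ge\langle\E^{\MR}f(X_T)\rangle$. Both rules are symmetric, so the inequality holds for each arrangement. Lemma~\ref{lem:cost} gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:soft}]
By Proposition~\ref{prop:seq}(i), a precedence order used by all schools, with at most $r$ hard reserved seats, defines a symmetric admissible rule. Theorems~\ref{thm:main}(a) and~\ref{thm:mr} therefore give all the stated comparisons for hard reserves. Proposition~\ref{prop:seq}(ii) transfers the two comparisons with \BASE\ to soft reserves. When lists are complete and \eqref{eq:F} holds, Proposition~\ref{prop:seq}(iii) transfers the others.
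\end{proof}

\end{document}
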